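\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\PR}{\mathrm{Pr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SP}{\mathsf{P}}
\newcommand{\SNP}{\mathsf{NP}}
\DeclareMathOperator{\sound}{soundness}
\DeclareMathOperator{\compl}{completeness}

\begin{document}
\title{Hardness of Deceptive Certificate Selection from Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an interactive classifier, a prover extracts a certificate from a datapoint, and a verifier judges the class from this certificate alone. On some datasets the two can collude to pass tests of completeness and soundness with certificates that individually say little about the class. W\"aldchen~\cite{waldchen2023hardness} showed that finding the best such strategy is $\SNP$-hard and that, under the Dense-vs-Random conjecture, it cannot be approximated within $\mathcal{O}(m^{1/8-\epsilon})$, where $m$ counts the certificates.

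We obtain both statements from one short reduction that uses only the $\SNP$-hardness of \textsc{Vertex Cover}. On the instances it produces, the objective can take just two values, and these are far apart. The simpler proof also gives a stronger theorem: the conjecture is replaced by $\SP\neq\SNP$, and the factor grows to $\mathcal{O}(m^{1-\epsilon})$.

\medskip
\noindent\textbf{Keywords:} Merlin-Arthur classifiers, Formal Interpretability, Hardness of Approximation
\end{abstract}

\section{Introduction}

An explanation of an automated decision helps an auditor only if the designer of the system cannot fake it. Formal interpretability therefore asks for guarantees that hold even against a dishonest designer. When deception cannot be ruled out altogether, one may still hope to show that it is computationally expensive. This paper gives an elementary proof of a result of that kind.

\subsection{Interactive Classification}

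A common measure for the quality of a feature is its \emph{precision}~\cite{ribeiro2018anchors}, the share of the datapoints with this feature that belong to the class. In high dimensions it is hard to estimate directly. Merlin-Arthur classifiers~\cite{waldchen2024merlin}, which build on the adversarial game of~\cite{chang2019game}, bound it through quantities that can be tested. The prover Merlin presents a certificate, such as a patch of an image, and the verifier Arthur accepts or rejects it. \emph{Completeness} records how often Merlin succeeds inside the class, and \emph{soundness} how often every prover fails outside of it.

\subsection{Asymmetric Feature Correlation}

Good completeness and soundness alone do not force good precision. Suppose that every in-class datapoint has a certificate of its own, and that all of these also occur in one single out-class datapoint. By accepting them, Arthur errs only once, although each has precision $\frac12$. This effect was identified in~\cite{waldchen2024merlin} under the name Asymmetric Feature Correlation (AFC), along with the conjecture that it is hard to exploit.

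W\"aldchen~\cite{waldchen2023hardness} formalised the task as \textsc{Deceptive-Certificate-Selection} and gave the only earlier hardness proof that we know of. It is an approximation-preserving reduction from \textsc{Densest-$k$-Subgraph}. The gap is thus imported from that problem, where it rests on the Dense-vs-Random conjecture about planted subgraphs of random graphs~\cite{bhaskara2010detecting}.

We show that no gap needs to be imported. We give Merlin one highly precise certificate that works on the whole class, but that uses up all the errors Arthur is allowed to make. Merlin must then send it always or never, and he can do without it exactly when a given graph has a small vertex cover.

From~\cite{waldchen2023hardness} we keep the idea of treating vertices as out-class datapoints and soundness as a budget on them. Our uninformative certificates follow the example from~\cite{waldchen2024merlin} described above. Creating a gap by means of a poor fallback solution is a classical technique, see Sahni and Gonzalez~\cite{sahni1976p}. So is widening it by repeating constraints, as Irving~\cite{irving1991approximating} and Halld\'orsson~\cite{halldorsson1993approximating} did for independent domination.

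\section{Graph Theoretic Formulation}

We work in the model of~\cite{waldchen2023hardness} and recall the parts that we need.

\begin{definition}[Certificate-Selection Instance (CSI)]
A CSI is a finite graph $G$ whose vertices are partitioned into nonempty sets $D_1$ (in-class datapoints), $D_{-1}$ (out-class datapoints) and $C$ (certificates), and in which every edge joins a certificate to a datapoint. We write $m=|C|$, and $N(\cdot)$ for the neighbourhood of a vertex or a set of vertices.
\end{definition}

\begin{definition}[Prover and Verifier]
A prover is a map $M:D_1\to C$ with $M(x)\in N(x)$ for all $x\in D_1$. A verifier is a map $A:C\to\{-1,1\}$, and he accepts the certificates in $A^{-1}(1)$.
\end{definition}

Arthur can be fooled on every out-class datapoint that is adjacent to an accepted certificate. Completeness and soundness are therefore
\[
 \compl(A,M):=\frac{|\{x\in D_1 : A(M(x))=1\}|}{|D_1|},
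\]
\[
 \sound(A):=1-\frac{|N(A^{-1}(1))\cap D_{-1}|}{|D_{-1}|}.
\]
The precision of a certificate $\phi$ and the average precision of a prover $M$ are
\[
 \PR(\phi):=\frac{|N(\phi)\cap D_1|}{|N(\phi)|}
 \qquad\text{and}\qquad
 \PR(M):=\frac{1}{|D_1|}\sum_{x\in D_1}\PR(M(x)).
\]

\subsection{Deceptive Feature Selection}

For tolerances $\epsilon_c,\epsilon_s\geq 0$, we call a pair $(A,M)$ \emph{feasible} if $\compl(A,M)\geq 1-\epsilon_c$ and $\sound(A)\geq 1-\epsilon_s$. A prover is feasible if he is part of a feasible pair.

\begin{definition}[Deceptive-Certificate-Selection (DCS)]
DCS is the following optimisation problem.
\begin{description}
 \item[Given:] Tolerances $\epsilon_c,\epsilon_s\geq 0$ and a CSI that has a feasible prover.
 \item[Task:] Find a feasible prover $M$ whose \emph{value} $1-\PR(M)$ is as large as possible.
\end{description}
\end{definition}

We denote the largest value by $\OPT$. The decision version asks whether $\OPT\geq q$ for a given rational $q$. An algorithm approximates DCS within a factor $\alpha$ if it always returns a feasible prover of value at least $\OPT/\alpha$.

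\section{Inapproximability Bounds}

A \emph{vertex cover} of a graph $H=(V,E)$ is a set of vertices that contains an endpoint of every edge. Our only external ingredient is Karp's theorem~\cite{karp1972reducibility} that it is $\SNP$-complete to decide, given $H$ and an integer $k$, whether $H$ has a vertex cover of size at most $k$. We may assume $E\neq\emptyset$ and $1\leq k\leq |V|$, as the other cases are trivial.

\begin{theorem}\label{thm:main}
Suppose that $\SP\neq\SNP$. Then the decision version of DCS cannot be solved in polynomial time, and for every $0<\epsilon<1$, DCS cannot be approximated in polynomial time within a factor $\mathcal{O}(m^{1-\epsilon})$.
\end{theorem}

The case $\epsilon=\frac78$ already implies both parts of Theorem~3.1 in~\cite{waldchen2023hardness}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[dat/.style={circle,draw,inner sep=1pt,minimum size=6mm},
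                    cert/.style={draw,inner sep=2pt,minimum height=5mm}]
 \node at (-1.3,2.6) {$D_1$};
 \node at (-1.3,1.3) {$C$};
 \node at (-1.3,0) {$D_{-1}$};
 \node[dat] (x1) at (0.6,2.6) {$x_1$};
 \node[dat] (x2) at (3.0,2.6) {$x_2$};
 \node[dat] (x3) at (5.4,2.6) {$x_3$};
 \node[dat] (x4) at (7.8,2.6) {$x_4$};
 \node[dat] (u) at (0.6,0) {$u$};
 \node[dat] (v) at (4.2,0) {$v$};
 \node[dat] (w) at (7.8,0) {$w$};
 \node[dat] (z) at (10.2,0) {$z$};
 \node[cert] (psi) at (10.2,1.3) {$\;\psi\;$};
 \foreach \idx/\vtx/\xc/\lw in {1/u/0/0.3,1/v/1.2/1.3,2/u/2.4/0.3,2/v/3.6/1.3,3/v/4.8/1.3,3/w/6/0.3,4/v/7.2/1.3,4/w/8.4/0.3}{
   \node[cert] (c\idx\vtx) at (\xc,1.3) {$\phi_{\idx,\vtx}$};
   \draw[line width=\lw pt] (x\idx) -- (c\idx\vtx.north);
   \draw[line width=\lw pt] (c\idx\vtx.south) -- (\vtx);
 }
 \foreach \idx in {1,2,3,4}{\draw[dashed] (x\idx) to[out=25,in=100] (psi);}
 \draw[dashed] (psi) -- (z);
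\end{tikzpicture}
\caption{The construction for the path $u,v,w$ with $k=1$, $Z=\{z\}$ and, for legibility, $t=4$. Arthur may be fooled on one datapoint. Merlin can spend it on $z$ and send $\psi$ everywhere (dashed), or on the vertex cover $\{v\}$ and send only certificates of precision $\frac12$ (bold).}
\label{fig:construction}
\end{figure}

\begin{proof}
Fix integers $K\geq1$ and $c\geq 1/\epsilon$, so that $c\geq 2$. We rule out the factor $Km^{1-\epsilon}$.

Let $(H=(V,E),k)$ be an instance of \textsc{Vertex Cover}, and put $n=|V|$ and $t=(4Kn)^c$. This $t$ exceeds both $|E|$ and $n+k$. List the edges with repetitions as $e_1,\dots,e_t$, so that each occurs at least once. Let $D_1=\{x_1,\dots,x_t\}$. Let $D_{-1}$ consist of $V$, a set $Z$ of $k$ new points, and $t-n-k$ isolated points. There is one certificate $\phi_{i,v}$ for each $i$ and each endpoint $v$ of $e_i$, and one further certificate $\psi$, with
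\[
 N(\phi_{i,v})=\{x_i,v\}
 \qquad\text{and}\qquad
 N(\psi)=D_1\cup Z,
\]
see Figure~\ref{fig:construction}. Finally, set $\epsilon_c=0$ and $\epsilon_s=k/t$. The construction takes polynomial time, and $m=2t+1$.

Arthur has to accept every certificate that Merlin uses, and accepting others cannot raise the soundness. So a prover is feasible if and only if the certificates he uses have at most $k$ out-class neighbours in total. We distinguish two kinds of provers.
\begin{enumerate}
 \item \emph{Merlin uses $\psi$.} The $k$ points of $Z$ exhaust the budget, so he is feasible if and only if he uses no $\phi_{i,v}$, that is, he sends $\psi$ everywhere. His value is then $\delta:=\frac{k}{t+k}<\frac12$.
 \item \emph{Merlin does not use $\psi$.} He picks an endpoint $v_i$ of every $e_i$ and sends $\phi_{i,v_i}$, so his value is $\frac12$. He is feasible if and only if $|\{v_1,\dots,v_t\}|\leq k$. Such a choice exists exactly when $H$ has a vertex cover of size at most $k$.
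\end{enumerate}
The first case shows that we always obtain a valid DCS instance. Together, the two cases give
\[
 \OPT=
 \begin{cases}
  \frac12 & \text{if $H$ has a vertex cover of size at most $k$,}\\[2pt]
  \delta & \text{otherwise.}
 \end{cases}
\]
Hence deciding whether $\OPT\geq\frac12$ is $\SNP$-hard. Moreover, since $m^\epsilon\geq t^{1/c}=4Kn$,
\begin{equation}\label{eq:gap}
 \frac{1/2}{\delta}=\frac{2t+2k}{4k}>\frac{m}{4n}\geq Km^{1-\epsilon}.
\end{equation}
An algorithm with factor $Km^{1-\epsilon}$ therefore returns a prover of value greater than $\delta$ if and only if the cover exists. It cannot run in polynomial time unless $\SP=\SNP$.
\end{proof}

As in~\cite{waldchen2023hardness}, the tolerances in the reduction depend on the instance. The theorem also holds if we fix $\epsilon_c=0$ and any rational $\epsilon_s\in(0,\frac14]$ in advance. To see this, first add $n$ disjoint edges on new vertices to $H$ and raise $k$ by $n$. This keeps the answer, and the new parameters satisfy $n+k\leq 4k$. We can then choose the number of isolated points so that $|D_{-1}|=\lceil k/\epsilon_s\rceil$. The budget $\lfloor\epsilon_s|D_{-1}|\rfloor$ is again $k$, and the rest of the proof is unchanged.

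\section{Discussion and Outlook}

The instances in the proof of Theorem~\ref{thm:main} lie in the regime that motivates the problem. The classes have equal size, completeness is perfect, and soundness tends to $1$. A feasible and highly precise strategy is known in advance, so the difficulty lies solely in finding a deceptive one.

The reduction also gives a worst-case answer to a question from Section~4 of~\cite{waldchen2023hardness}. What an auditor can observe is the precision of Arthur,
\[
 \PR(A):=\frac{|N(F)\cap D_1|}{|N(F)|},\qquad\text{where } F=A^{-1}(1),
\]
and the question is whether it is hard to make $1-\PR(M)$ much larger than $1-\PR(A)$. If $H$ has no cover of size at most $k$, then the only feasible pair sends and accepts just $\psi$, so $\PR(M)=\PR(A)$. Otherwise, take a feasible prover of the second kind and let Arthur accept exactly his certificates. Then $1-\PR(A)\leq\delta$, and~\eqref{eq:gap} gives
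\[
 1-\PR(M)>m^{1-\epsilon}\,\bigl(1-\PR(A)\bigr).
\]
It is thus $\SNP$-hard to distinguish instances that allow a discrepancy of this size from instances that allow none at all.

Under perfect completeness, the exponent of this discrepancy cannot exceed $1$ on any instance. Indeed, let $d=|D_1|$ and suppose that Arthur can be fooled on $s$ datapoints, so that $1-\PR(A)=\frac{s}{d+s}$. A certificate used by Merlin has $a\leq d$ in-class and $b\leq s$ out-class neighbours. It is sent at most $a$ times, so it contributes at most $\frac1d\cdot\frac{ab}{a+b}\leq\frac{s}{d+s}$ to $1-\PR(M)$, because $\frac{ab}{a+b}$ is nondecreasing in both variables. Summing over the certificates gives $1-\PR(M)\leq m\,(1-\PR(A))$.

Like the original theorem, ours concerns the worst case and says nothing about typical datasets. Our proof also uses that the soundness constraint in DCS must be met exactly. If $H$ has a cover of size $k$ and Arthur were allowed $2k$ errors, then the endpoints of any maximal matching would give a prover of value $\frac12$.

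The reduction in~\cite{waldchen2023hardness} remains of interest for a property beyond the statement of its theorem: its instances also admit a strategy with perfect completeness and perfect soundness. Ours do not, and we make no claim about DCS restricted to such instances. Nor do we treat the variant DCS2 from the same paper, in which soundness is the objective. It would be interesting to know which factors are $\SNP$-hard in these settings.

\section{Conclusion}

A single certificate that exhausts the soundness budget turns deceptive certificate selection into an all-or-nothing choice, which is decided by the existence of a small vertex cover. This yields the $\SNP$-hardness and the inapproximability of DCS in one step, with the factor $\mathcal{O}(m^{1-\epsilon})$ and with no assumption beyond $\SP\neq\SNP$.

\end{document}
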